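# Learning an Unknown Smooth Location-Scale Family from Mislabeled Training Samples

Claude

*Autonomous unpublished manuscript*

*Abstract*—Learning from mislabeled samples is considered for $m$ classes that are shifted and positively rescaled copies of one distribution. This distribution, the number $m$, and the mislabeling probabilities, which depend only on the true class, are all unknown. Suppose that the distribution is smooth, in the sense that its characteristic function decays faster than every power. It is shown that the true description is then the only one of its kind, with at most $m$ classes, that fits the data. This holds for all locations and scales if the mislabeling matrix has rank $m$. If the scales avoid finitely many explicit relations, it holds whenever the label is not independent of the class, so that one noisy bit per sample identifies any number of classes. No fixed power of decay suffices. Under an additional exponential moment condition, an algorithm based on stochastic approximation converges almost surely to the true values. For almost all locations and scales its error after $t$ samples is $O(t^{-1/2}\log t)$.

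## I. INTRODUCTION

Pathak-Pal and Pal [1] studied recursive learning for $m$ classes from a common family when some training samples carry wrong labels. They found that the usual stochastic approximation estimates converge to convex combinations of the true parameters. Their correction of this bias requires the weights of the combinations to be known. Their other remedy, the rejection of doubtful samples, again leads to nontrue limits. It is natural to ask whether membership of a common family is itself enough to undo the mislabeling, when neither the family nor the weights are known.

Later work offers three main approaches to an unknown mislabeling matrix.

The first assumes that the classes are nearly pure somewhere in the feature space. Conditions of this kind are used by Katz-Samuels, Blanchard, and Scott [2], Li *et al.* [3], and de Juan *et al.* [4]. They fail even for two normal classes with unequal variances, since the posterior probability of the narrower class is bounded away from one.

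The second assumes that the form of the likelihood ratios is known. Zhang, Tian, and Li [5] obtain identification in this way for a matrix of full rank.

The third, which is closest to ours, takes the classes to be translates of an unknown distribution. Chen, Hu, and Lewbel [6] treat this model with as many labels as classes and a rank condition. Gassiat and Rousseau [7] treat its hidden Markov counterpart. For translates, the unknown characteristic function is a common factor and can be cancelled. This is no longer possible when the dispersions differ.

In this correspondence the classes differ in both location and scale, and the matrix may be singular. Three results are proved.

1. The translates and positive dilates of a smooth function are linearly independent (Proposition 1).
2. For a smooth family, the mislabeled data determine the classes and the mislabeling matrix, among descriptions with no more classes than the true one. Rank $m$ always suffices, and rank two suffices outside finitely many relations among the scales (Proposition 2). Rank one never suffices, and smoothness cannot be relaxed to any finite order.
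3. If the family also has an exponential moment, the true values, including $m$, can be learned from $O(\log t)$ running averages (Proposition 3).

The first result is of separate interest in wavelet theory. Daubechies and Lagarias [8] and Wang and Xu [9] excluded infinitely differentiable, compactly supported solutions of refinement equations with two scales. Bourouihiya [10] proved independence for Schwartz functions when there are three terms, or when the Fourier transform has eventually decreasing modulus. We know of no earlier proof for all Schwartz functions.

Two ideas below are borrowed. The counting of paths comes from the theory of greedy lattice animals [11]. The elimination of the unknown distribution is a noncommutative form of the cross-relation method of blind channel identification [12].

## II. STATEMENT OF THE PROBLEM

Consider classes $C_1,\dots,C_m$, $m\ge2$, and a real feature $X$. The case of $N$ features is taken up in Section IV. We assume that

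A1) in $C_j$, the feature is distributed as $\mu_j+\sigma_jZ$, where $\sigma_j>0$, the pairs $(\mu_j,\sigma_j)$ are distinct, and the law of $Z$ does not depend on $j$;

A2) the characteristic function $\varphi$ of $Z$ is *rapidly decreasing*, that is, $|\omega|^K\varphi(\omega)\to0$ as $|\omega|\to\infty$, for every $K$.

Assumption A2) holds if $Z$ has a density with integrable derivatives of all orders. It covers the normal, logistic, Student, and Gumbel laws, and any law convolved with a normal one. Symmetry and unimodality are not required, and no moments are needed for Propositions 1 and 2.

We are given independent training samples $(X_t,\hat w_t)$, $t=1,2,\dots$, where $\hat w_t$ is the given label. The problem is to learn the true classes.

## III. THE MODEL FOR LABELING ERRORS

We use the model of Chittineni [13], as in [1], but allow the number $L$ of labels to differ from $m$. Let $w$ be the true class, and put

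$$\pi_j=P(w=j)>0,\qquad \alpha_{kj}=P(\hat w=k\mid w=j),\qquad \beta_{kj}=\alpha_{kj}\pi_j .$$

Write $A=((\alpha_{kj}))$ and $B=((\beta_{kj}))$. These matrices have the same rank, and the columns $\beta_j$ of $B$ are nonzero. We assume that

A3) $X$ and $\hat w$ are independent given $w$.

The law of a training sample is then specified by the functions

$$E\big[e^{i\omega X}\mathbf 1\{\hat w=k\}\big]=\sum_{j=1}^m\beta_{kj}\,e^{i\mu_j\omega}\varphi(\sigma_j\omega),\qquad k=1,\dots,L. \tag{1}$$

For $n\in\mathbb Z^m$ write $\sigma^n=\prod_j\sigma_j^{n_j}$. Our last assumption for identification is that

A4) at least one of the following holds:

- (a) $\operatorname{rank}A=m$;
- (b) $\operatorname{rank}A\ge2$, and the numbers $\sigma^n$, for $n\ge0$ with $\sum_jn_j=m(m-1)$, are distinct.

The rank condition in (b) says exactly that $\hat w$ is not independent of $w$. The other condition in (b) removes finitely many hyperplanes from the space of the $\log\sigma_j$.

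A *candidate* with $m'$ classes is a list $\vartheta=(\beta'_l,\mu'_l,\sigma'_l)_{l\le m'}$. Here $\sigma'_l>0$, and the $\beta'_l\in\mathbb R^L$ are nonzero nonnegative vectors whose entries together sum to one. Primes will always refer to a candidate.

## IV. IDENTIFICATION OF THE TRUE CLASSES

A *trigonometric polynomial* will mean a finite sum $\sum_p c_pe^{i\nu_p\omega}$ with arbitrary real frequencies. Two known results are needed.

*Lemma 1 (Turán–Nazarov [14]):* There is an absolute constant $C$ with the following property. If $P$ is a trigonometric polynomial with $d$ terms, $J$ is an interval, and $E\subset J$ has measure $|E|>0$, then

$$\sup_J|P|\le (C|J|/|E|)^{d-1}\sup_E|P| .$$

*Lemma 2 (Mal'cev–Neumann [15, Sec. 14]):* Let an ordered group act by automorphisms on a field. The formal series over the group with well-ordered support and coefficients in the field, with multiplication twisted by the action, form a division ring.

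We begin with the analytic part of the argument.

**Proposition 1:** Let $\psi:\mathbb R\to\mathbb C$ be continuous and rapidly decreasing. Suppose that

$$\sum_{p=0}^rP_p(\omega)\,\psi(s_p\omega)=0\quad\text{for all }\omega, \tag{2}$$

where $0<s_0<\dots<s_r$ and the $P_p$ are nonzero trigonometric polynomials. Then $\psi=0$.

In particular, if $f$ is a nonzero Schwartz function, the functions $f((x-\mu)/\sigma)$, $\mu\in\mathbb R$, $\sigma>0$, are linearly independent.

*Proof of Proposition 1:* The second assertion follows from the first by Fourier transformation. The case $r=0$ is clear. Otherwise rescale so that $s_0=1$, and put $P=P_0$ and $\lambda=s_1>1$. Then

$$|P(\omega)|\,|\psi(\omega)|\le C_0\max_{1\le p\le r}|\psi(s_p\omega)|. \tag{3}$$

We shall iterate (3). The difficulty is that $P$ may be small at the points visited, and we have no control over which $p$ attains the maximum.

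*Step 1: Small values at separated scales.* Translation of $P$ changes only the phases of its coefficients. Hence $\sup_J|P|$ is bounded away from zero over all unit intervals $J$. By Lemma 1, there are $\gamma,C_1>0$ such that

$$|\{\omega\in J:|P(\omega)|\le\varepsilon\}|\le C_1\varepsilon^\gamma \tag{4}$$

for all such $J$ and all $\varepsilon>0$.

Fix a closed unit interval $I$ not containing $0$. Let $0<\varepsilon\le1$, $\Lambda_1\ge1$, and $\Lambda_{p+1}\ge\Lambda_p/\varepsilon$. We claim that

$$|\{\omega\in I:|P(\Lambda_p\omega)|\le\varepsilon,\ p=1,\dots,k\}|\le2(C_2\varepsilon^\gamma)^k, \tag{5}$$

where $C_2$ depends only on $P$.

Put $\Lambda_{k+1}=\Lambda_k/\varepsilon$. Cover $I$ by intervals of length $1/\Lambda_1$, of total length at most $2$. Given an interval $J$ of length $1/\Lambda_p$, cover it by consecutive intervals of length $1/\Lambda_{p+1}$. Retain those that contain a point with $|P(\Lambda_p\omega)|\le\varepsilon$.

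The retained intervals lie in an interval of length $2|J|$. On them $|P(\Lambda_p\omega)|\le(1+\sup|dP/d\omega|)\varepsilon$. By (4), their total length is at most $C_2\varepsilon^\gamma|J|$. Repeating this for $p=1,\dots,k$ proves (5).

*Step 2: All paths at once.* A *path* is a sequence $v_0=0,v_1,\dots,v_n$ in $\mathbb Z^r$ in which each step increases one coordinate by one. Write $s^v=\prod_{p\ge1}s_p^{v(p)}$. For a given $\omega$ and an integer $\ell\ge0$, call $v$ *$\ell$-bad* if $|P(s^v\omega)|\le e^{-\ell}$. For $\ell\ge1$ put

$$h=\lceil\ell/\log\lambda\rceil,\qquad k=\lceil n/\ell^3\rceil .$$

Suppose that some path has more than $h(k-1)$ points that are $\ell$-bad. Taking every $h$th of these gives $k$ such points whose successive scales $s^v$ have ratios at least $e^\ell$.

These $k$ points form a coordinatewise nondecreasing sequence in $\{0,\dots,n\}^r$. The number of such sequences is

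$$\binom{n+k}{k}^r\le\big(e(\ell^3+1)\big)^{rk}.$$

By (5), the set of $\omega\in I$ for which such a path exists has measure at most

$$2\Big[C_2e^{-\gamma\ell}\big(e(\ell^3+1)\big)^r\Big]^k\le2e^{-\gamma\ell k/2},$$

provided that $\ell\ge\ell_0$, where $\ell_0$ does not depend on $n$. Let $E_n$ be the union of these sets over $\ell\ge\ell_0$. For each $\ell$ we have $k\ge1$, and $k\to\infty$ with $n$. Hence $|E_n|\to0$ by dominated convergence.

For $\omega\in I\setminus E_n$ and $\ell\ge\ell_0$, every path has at most $hn/\ell^3$ points that are $\ell$-bad. Therefore, along every path,

$$\sum_{p<n}\log^+\frac1{|P(s^{v_p}\omega)|}\le\ell_0n+\sum_{\ell\ge\ell_0}\Big\lceil\frac{\ell}{\log\lambda}\Big\rceil\frac n{\ell^3}=Kn, \tag{6}$$

with $K$ finite and independent of $n$.

*Step 3: Iteration.* Apply (3) $n$ times, following a maximizing index at each step. By (6),

$$|\psi(\omega)|\le(C_0e^K)^n\sup_{|u|\ge\lambda^n|\omega|}|\psi(u)|,\qquad\omega\in I\setminus E_n .$$

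Since $\psi$ is rapidly decreasing, the right side tends to zero uniformly on $I$. Thus $\psi=0$ almost everywhere on $I$. As $I$ was arbitrary and $\psi$ is continuous, $\psi=0$. ∎

We can now state the main result.

**Proposition 2:** Assume A1)–A4). Suppose that a second system with $m'\le m$ classes satisfies A1)–A3), with a variable $Z'$ of its own, and gives the same law of $(X,\hat w)$. Then $m'=m$. After a renumbering of the classes, the two systems have the same priors, the same mislabeling matrix, and the same class-conditional distributions.

The proof requires some notation and an algebraic lemma. Let $F$ be the field of quotients of trigonometric polynomials, and let $(D_s\psi)(\omega)=\psi(s\omega)$. Let $S$ be the ring of finite sums $\sum_{s>0}P_sD_s$ with $P_s\in F$, multiplied by the rule

$$D_sP(\omega)=P(s\omega)D_s .$$

Comparison of the terms of largest scale shows that $S$ has no zero divisors.

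The ring $S$ acts on measurable functions modulo null sets. It also acts on formal Laurent series in $\omega$, a case needed in Section V. Let $\mathcal M$ be either space. Call $\psi\in\mathcal M$ *free* if $b\psi\ne0$ for every nonzero $b\in S$. By Proposition 1, after clearing denominators, every nonzero continuous rapidly decreasing function is free.

The operators $e^{i\mu\omega}D_\sigma$ form a group $G$, and they are linearly independent over $\mathbb C$ in $S$. Put

$$g_j=e^{i\mu_j\omega}D_{\sigma_j},\qquad a_k=\sum_j\beta_{kj}g_j,\qquad a_0=\sum_{k=1}^La_k,$$

and define $g'_l$, $a'_k$, $a'_0$ in the same way for a candidate. The right side of (1) is $a_k\varphi$.

*Lemma 3:* Let the $g_j$ be distinct, and assume A4). Let $\varphi\in\mathcal M$ be free and let $\varphi'\in\mathcal M$ be arbitrary. Suppose that a candidate with $m'\le m$ classes satisfies

$$a'_k\varphi'=a_k\varphi,\qquad k=1,\dots,L. \tag{7}$$

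Then $m'=m$, and there is $h\in G$ such that, after renumbering, $\beta'_j=\beta_j$ and $g'_j=g_jh$ for all $j$.

*Proof under A4a):* The $g_j\varphi$ are linearly independent, and the $a_k\varphi$ span the same space. By (7), $m'=m$ and the $g'_l\varphi'$ form another basis of this space. In particular, the $g'_l$ are distinct, and $\varphi'=x\varphi$ for some nonzero complex linear combination $x$ of elements of $G$. By freeness, each $g'_lx$ is a linear combination of $g_1,\dots,g_m$.

Order $G$ first by scale and then by location. This order is preserved by multiplication on either side. Number the candidate so that $g'_1<\dots<g'_m$. If $x$ involved two elements $h_1<h_2$, then

$$g'_1h_1<\dots<g'_mh_1<g'_mh_2$$

would be $m+1$ members of $\{g_1,\dots,g_m\}$. Hence $x=ch_1$ for a constant $c$, and after renumbering $g'_jh_1=g_j$. Now (7) gives $c\beta'_j=\beta_j$, and the total mass gives $c=1$. Take $h=h_1^{-1}$.

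*Proof under A4b):* We proceed in five steps.

*Step 1: $\varphi'$ is free.* Let $b,c\in S$ be nonzero. Let $V_d$ be the left $F$-span of the $D_s$ for which $s$ is a product of $d$ scales occurring in $b$ or $c$. Since $\dim V_d$ grows at most polynomially, $\dim V_{d+1}<2\dim V_d$ for some $d$. The left $F$-linear map $(u,v)\mapsto ub-vc$ from $V_d^2$ to $V_{d+1}$ then has a nonzero kernel. Thus $ub=vc$ for some nonzero $u,v$.

If $c\varphi'=0$ with $c\neq0$, apply this with $b=a'_0$. We obtain $ua_0\varphi=ua'_0\varphi'=0$, contrary to the freeness of $\varphi$.

*Step 2: Elimination of the distributions.* Let $R$ be the ring of finite sums $\sum_{n\in\mathbb Z^m}P_n\xi^n$, $P_n\in F$, with

$$\xi^nP(\omega)=P(\sigma^n\omega)\xi^n .$$

It has no zero divisors, and $\xi^n\mapsto D_{\sigma^n}$ defines a homomorphism $u\mapsto\bar u$ into $S$. Let $e_j$ be the $j$th unit vector, and lift $a_k$ to

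$$\tilde a_k=\sum_j\beta_{kj}e^{i\mu_j\omega}\xi^{e_j},\qquad\tilde a_0=\sum_{k=1}^L\tilde a_k .$$

Let $H_d$ be the set of nonnegative integer vectors with coordinate sum $d$. We have $|H_m|/|H_{m-1}|=(2m-1)/m<2$. The dimension count of Step 1 therefore gives $u_k,v_k\in R$, with exponents in $H_{m-1}$, such that

$$u_k\tilde a_0=v_k\tilde a_k,\qquad v_k\ne0. \tag{8}$$

By (7), $\bar u_ka'_0-\bar v_ka'_k$ annihilates $\varphi'$. Hence, by Step 1,

$$\bar u_ka'_0=\bar v_ka'_k\quad\text{in }S. \tag{9}$$

*Step 3: Lifting of the candidate.* The scales occurring in (9) have the form $\sigma^n\sigma'_l$ with $n\in H_{m-1}$. Join two candidate classes $l,l^*$ by an edge if $\sigma^n\sigma'_l=\sigma^{n^*}\sigma'_{l^*}$ for some $n,n^*\in H_{m-1}$. Equation (9) holds separately for the terms from each connected component.

Fix a component $\mathcal C$, a root $l_0$, and a spanning tree. Following the tree, write $\sigma'_l=\sigma^{n_l}\sigma'_{l_0}$ with $n_l\in\mathbb Z^m$, for $l\in\mathcal C$. Each $n_l-n_{l^*}$ is a sum of at most $m-1$ differences of elements of $H_{m-1}$.

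Consequently, for $n,n^*\in H_{m-1}$, the vector $(n+n_l)-(n^*+n_{l^*})$ is a difference of two elements of $H_{m(m-1)}$. By A4b),

$$\sigma^n\sigma'_l=\sigma^{n^*}\sigma'_{l^*}\quad\text{if and only if}\quad n+n_l=n^*+n_{l^*}.$$

Put

$$b_k=\sum_{l\in\mathcal C}\beta'_{kl}e^{i\mu'_l\omega}\xi^{n_l},\qquad b_0=\sum_{k=1}^Lb_k .$$

The terms of $u_kb_0-v_kb_k$ have the same coefficients as the corresponding terms in (9), and they are grouped in the same way. Thus $u_kb_0=v_kb_k$ in $R$.

Order $\mathbb Z^m$ lexicographically and embed $R$ in the division ring of Lemma 2. Let $x=\tilde a_0^{-1}b_0$, which is nonzero. By (8), $v_k\tilde a_kx=u_kb_0=v_kb_k$. Writing $\tilde a$ and $b$ for the vectors with entries indexed by $k=1,\dots,L$, we conclude that

$$b=\tilde a\,x. \tag{10}$$

*Step 4: $x$ is a finite sum.* Fix $j$. Since $\operatorname{rank}B\ge2$, there is $\theta_j\in\mathbb R^L$ with $\theta_j^T\beta_j=0$ and $\theta_j^TB\ne0$. The element $\theta_j^T\tilde a$ is nonzero, and all its exponents have $j$th coordinate zero. The same is true of its inverse, by Lemma 2 applied to that subgroup of exponents.

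Since $x=(\theta_j^T\tilde a)^{-1}\theta_j^Tb$, the $j$th coordinate takes finitely many values on the support of $x$. This holds for every $j$, so $x\in R$.

*Step 5: $x$ has one term.* For each $j$, choose a linear functional that is maximized on $\{e_1,\dots,e_m\}$ only at $e_j$, and on the support of $x$ at a single point $p_j$. By (10), the coefficient of $\xi^{e_j+p_j}$ in $b$ is a nonzero $F$-multiple of $\beta_j$. These $m$ exponents are distinct, because the $j$th functional is strictly larger at the $j$th of them than at the others.

But $b$ has at most $|\mathcal C|\le m'\le m$ terms. Hence $m'=m$, the component $\mathcal C$ is the whole candidate, and each candidate class supplies exactly one of these $m$ terms.

The Newton polytope of an element of $R$ is the convex hull of its exponents. Since leading terms multiply, the polytope of a product is the sum of the polytopes of the factors. If $\theta_j^T\tilde a$ has $d$ terms, its polytope is a simplex of dimension $d-1$. By the preceding paragraphs, $\theta_j^Tb=(\theta_j^T\tilde a)x$ also has $d$ terms, so its polytope has dimension at most $d-1$.

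The polytope of $x$ must therefore be parallel to that simplex. In particular, the $j$th coordinate is constant on it. This holds for every $j$, so $x=P\xi^p$ for some $P\in F$ and $p\in\mathbb Z^m$.

After renumbering, (10) now gives $\sigma'_j=\tau\sigma_j$ for a constant $\tau>0$, and

$$\beta'_je^{i\mu'_j\omega}=\beta_je^{i\mu_j\omega}P(\sigma_j\omega).$$

Summing the entries shows that $P(\omega)=ce^{i\nu\omega}$ with $\nu$ real. Thus $\mu'_j=\mu_j+\sigma_j\nu$ and $\beta'_j=c\beta_j$, and the total mass gives $c=1$. Take $h=e^{i\nu\omega}D_\tau$. ∎

*Proof of Proposition 2:* By (1), the two characteristic functions satisfy (7). By Proposition 1, $\varphi$ is free. Lemma 3 gives $m'=m$, $B'=B$, and $g'_j=g_jh$. Hence the priors and the mislabeling matrices agree.

Also $a_0(h\varphi'-\varphi)=0$. The function $h\varphi'-\varphi$ is continuous and rapidly decreasing, so it vanishes by Proposition 1. Therefore $g'_j\varphi'=g_j\varphi$ for every $j$. ∎

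### Implications of Proposition 2

1) *One bit suffices.* Under the condition on the scales in A4b), any binary label that satisfies A3) and is not independent of the class identifies all $m$ classes. Several classes may share a label, and the label need not be right more often than wrong. The number $m$ is recovered as the least number of classes that fits the data.

2) *One feature suffices when the rank is $m$.* Let $X\in\mathbb R^N$ satisfy A3), and suppose that one specified coordinate satisfies A1) and A2). Then $B$ is identified from that coordinate. The equations

$$P(X\in\cdot\,,\hat w=k)=\sum_j\beta_{kj}P(X\in\cdot\mid w=j)$$

determine the class distributions of the whole vector. The other $N-1$ features may be arbitrary.

3) *Mean vectors and dispersion matrices.* Let $X\in\mathbb R^N$ satisfy A3) and have finite second moments, with class means $\mu_j$ and dispersion matrices $\Sigma_j$. Suppose that every nonzero linear feature $v^TX$ satisfies A1) and A2), except that the pairs in A1) need be distinct only for some $v$. This covers elliptical classes with an unknown common smooth generator and arbitrary $\Sigma_j$. It also covers classes $\mu_j+\sigma_jZ$ with a smooth $Z$ of arbitrary shape.

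If A4) holds for some $v$, then the conclusion of Proposition 2 holds among all systems of this kind with at most $m$ classes. To see this, take $v$ outside the zero set of a suitable nonzero polynomial. Then A1) and A4) hold for $v^TX$. Moreover, two classes, from either system, have the same pair $(v^T\mu,v^T\Sigma v)$ only if they have the same $(\mu,\Sigma)$. The matching of classes given by Proposition 2 is therefore the same for all such $v$. The matched characteristic functions agree on a dense set, and hence everywhere.

For $N\ge2$, the condition on the scales holds for some $v$ whenever no two of the $\Sigma_j$ are proportional. Indeed, the forms $v^T\Sigma_jv$ are then nonproportional irreducible real polynomials, so their products are distinct by unique factorization.

### Some Examples

The following examples show the need for the hypotheses.

1) *No finite order of smoothness is enough.* Fix an integer $K\ge1$ and let $\lambda=2^{-1/K}$. Let $Z=\sum_{n\ge0}\pm\lambda^n$ with independent fair signs. As observed by Wintner [16], grouping the terms modulo $K$ expresses $Z$ as a sum of $K$ independent uniform variables. Thus $\varphi(\omega)=O(|\omega|^{-K})$. Also, the law of $Z$ is the equal mixture of those of $\lambda Z-1$ and $\lambda Z+1$.

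The two systems of Table I therefore generate the same data. Both have nonsingular matrices, and the first satisfies both parts of A4). Here one cannot even decide whether mislabeling has occurred.

**TABLE I**
Two Systems with the Same Law of Training Samples

| System | Class | Prior | Probability of label 1 | Probability of label 2 |
|---|---|---|---|---|
| First | $Z$ | 1/2 | 1 | 0 |
| First | $\lambda Z+1$ | 1/2 | 0 | 1 |
| Second | $\lambda Z-1$ | 1/4 | 1 | 0 |
| Second | $\lambda Z+1$ | 3/4 | 1/3 | 2/3 |

2) *Rank one is never enough.* If $\hat w$ is independent of $w$, a single class with the pooled distribution fits the data.

3) *A singular matrix requires some condition on the scales.* Take four equally likely classes with locations zero and scales $1,2,3,6$. Give label 1 to the first two and label 2 to the others. The data are also fitted by two classes $Z'$ and $3Z'$, where $Z'$ is the equal mixture of $Z$ and $2Z$.

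## V. CONVERGENCE OF THE LEARNING ALGORITHM

We return to one feature and assume in addition that

A5) $Ee^{c|Z|}<\infty$ for some $c>0$.

We standardize $Z$ to have mean zero and variance one. Then $\mu_j$ and $\sigma_j$ are the mean and standard deviation of $C_j$. Let $\vartheta_0=(\beta_j,\mu_j,\sigma_j)_{j\le m}$.

Let $Y_t\in\mathbb R^L$ be the indicator vector of $\hat w_t$, and put $M_n=E[X_t^nY_t]$ for $n\ge0$. Each $M_n$ is learned by a recursion of the type studied in [1], started at step $2^n$:

$$\hat M_n(t)=\hat M_n(t-1)-\frac{1}{t-2^n+1}\big(\hat M_n(t-1)-X_t^nY_t\big),\qquad t\ge2^n. \tag{11}$$

Only $O(L\log t)$ numbers are carried from one step to the next.

For a candidate $\vartheta$ and a sequence $M=(M_n)$, define the residuals

$$r_n(\vartheta,M)=\sum_l\beta'_l\sum_{p=0}^n\binom np(\mu'_l)^{n-p}(\sigma'_l)^pz_p-M_n . \tag{12}$$

Here $z_0=1$, $z_1=0$, and $z_2=1$. For $n\ge3$, the number $z_n$ is chosen recursively so that the entries of $r_n$ sum to zero. This is possible because the coefficient of $z_n$ in that sum is positive. Thus $r_n$ is rational in $\vartheta$, with a positive denominator, and affine in $M_0,\dots,M_n$. Put

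$$J_t(\vartheta)=\sum_{n:\,2^{n+1}\le t}e^{-n^3}\,\|r_n(\vartheta,\hat M(t))\| .$$

Let $\Theta_{m'}(\rho)$ be the compact set of candidates with $m'$ classes for which all priors are at least $1/\rho$, $|\mu'_l|\le\rho$, and $1/\rho\le\sigma'_l\le\rho$. At step $t$, let $\hat m_t$ be the least $m'$ such that

$$\min_{\Theta_{m'}(\log t)}J_t\le t^{-1/3}, \tag{13}$$

and let $\hat\vartheta_t$ be a corresponding minimizer. If there is no such $m'$, the output is arbitrary. The procedure uses no knowledge of $m$, $A$, or $Z$.

The following facts from real algebraic geometry will be used.

*Lemma 4 ([17, Sec. 2.6]):* (i) A positive semialgebraic function of $\rho\in[\rho_0,\infty)$ is at least $\rho^{-K}$, for some $K$ and all large $\rho$. (ii) Let $U,V$ be continuous semialgebraic functions on a compact semialgebraic set, and let $V$ vanish wherever $U$ does. Then $|V|\le C|U|^\kappa$ for some $C,\kappa>0$.

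**Proposition 3:** Assume A1)–A5), and put $\delta_t=t^{-1/2}\log t$. There is $\kappa>0$ such that, with probability one, $\hat m_t=m$ for all large $t$ and, up to the numbering of the classes,

$$\|\hat\vartheta_t-\vartheta_0\|=O(\delta_t^{\,\kappa}).$$

For each $B$ and each law of $Z$, one may take $\kappa=1$ for all $(\mu_j,\sigma_j)_{j\le m}$ outside the zero set of a nonzero polynomial.

*Proof of Proposition 3:* In this proof $M$ denotes the true sequence of moments.

*Step 1: Zeros of the residuals.* Clearly $r_n(\vartheta_0,M)=0$ for all $n$. Conversely, suppose that all residuals vanish for a candidate with $m'\le m$. Then the formal series $\varphi'=\sum_nz_n(i\omega)^n/n!$ and the Taylor series of $\varphi$ satisfy (7).

By A5), $\varphi$ is real analytic on $\mathbb R$. A relation of the form (2) for its Taylor series therefore holds for the function itself. Hence the Taylor series is free, and Lemma 3 applies. It gives $m'=m$, $B'=B$, $g'_j=g_jh$, and $a_0(h\varphi'-\varphi)=0$.

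The operator $a_0$ multiplies the lowest coefficient of a power series, of order $n$ say, by $\sum_j\pi_j\sigma_j^n>0$. Thus $h\varphi'=\varphi$. Both series are standardized, so $h$ is the identity. The candidate is therefore a renumbering of $\vartheta_0$.

By the Hilbert basis theorem, applied to the numerators of the residuals, there is $d$ such that

$$J(\vartheta)=\sum_{n\le d}e^{-n^3}\|r_n(\vartheta,M)\|$$

has no other zero with $m'\le m$. Any larger $d$ serves as well.

*Step 2: The criterion at the true value.* Let

$$\varepsilon_n=\sup_{t\ge2^{n+1}}\|\hat M_n(t)-M_n\|/\delta_t .$$

For these $t$, the estimate $\hat M_n(t)$ is an average of at least $t/2$ independent terms. By Doob's inequality, the block $2^b\le t<2^{b+1}$ contributes at most $Cb^{-2}EX^{2n}$ to $E\varepsilon_n^2$. Summing over $b$ and using A5), we get $E\varepsilon_n\le(C(n+1))^{n+1}$.

At $\vartheta_0$, the coefficients in (12) have total size at most $C^{n+1}$, and the divisor used to find $z_n$ is at least $C^{-n}$. By induction, with a larger $C$,

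$$\|r_n(\vartheta_0,\hat M(t))\|\le C^{(n+1)^2}\delta_t\sum_{p\le n}\varepsilon_p,\qquad t\ge2^{n+1}.$$

The series $\sum_ne^{-n^3}C^{(n+1)^2}\sum_{p\le n}\varepsilon_p$ has finite expectation. Consequently,

$$J_t(\vartheta_0)=O(\delta_t)\quad\text{almost surely}. \tag{14}$$

*Step 3: Convergence.* On $\Theta_{m'}(\rho)$, the coefficients of $M_0,\dots,M_d$ in $r_0,\dots,r_d$ are bounded by a power of $\rho$. Hence, almost surely and uniformly on $\Theta_{m'}(\log t)$ for $m'\le m$,

$$J_t\ge J-O(\delta_t\log^Kt). \tag{15}$$

Let $\mathcal N$ be the union of small open balls, in the space of candidates with $m$ classes, about the renumberings of $\vartheta_0$. By Step 1 and Lemma 4(i), we have $J\ge(\log t)^{-K}$ on $\Theta_{m'}(\log t)\setminus\mathcal N$, for all $m'\le m$ and large $t$, after increasing $K$ if necessary.

With (13)–(15), this shows that eventually $\hat m_t=m$ and $\hat\vartheta_t\in\mathcal N$. On the compact closure of $\mathcal N$, inequality (15) holds without the logarithmic factor. Since $J_t(\hat\vartheta_t)\le J_t(\vartheta_0)$, we obtain $J(\hat\vartheta_t)=O(\delta_t)$. Lemma 4(ii) gives the first assertion.

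*Step 4: The exponent.* We may take $\kappa=1$ whenever the derivative of $(r_n)_{n\le d}$ with respect to $\vartheta$ is injective at $\vartheta_0$ for some $d$. For fixed $B$ and $Z$, the minors of this derivative are rational functions of the true locations and scales. It is therefore enough to find one choice of locations and positive scales at which no nonzero direction annihilates the derivatives of all the $r_n$.

Take all $\sigma_j=1$, and take the $\mu_j$ linearly independent over the rationals. Put $y_j=e^{i\mu_j\omega}$. Then $\omega,y_1,\dots,y_m$ are algebraically independent over $\mathbb C$. Let

$$\chi=\frac{\omega}{\varphi}\frac{d\varphi}{d\omega}=-\omega^2+\cdots .$$

Suppose that the direction $(\dot B,\dot\mu,\dot\sigma)$ annihilates all the derivatives. Differentiating (12) gives a formal series $\dot\varphi=O(\omega^3)$ such that

$$\big[\dot B+i\omega B\operatorname{diag}(\dot\mu)+\chi B\operatorname{diag}(\dot\sigma)\big]y+(\dot\varphi/\varphi)By=0. \tag{16}$$

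Take the exterior product with $By$. This gives

$$Q_0(y)+\omega Q_1(y)+\chi Q_2(y)=0,$$

where $Q_0,Q_1,Q_2$ are the vectors of quadratic forms arising from the three terms in brackets.

If $Q_2\ne0$, then $\chi\in\mathbb C(y)+\omega\,\mathbb C(y)$. Suppose that this happened for two choices of locations whose $2m$ entries are jointly independent over the rationals. Algebraic independence would force $\chi\in\mathbb C+\omega\,\mathbb C$, which is false. For one of the two choices, therefore, every such direction has $Q_2=0$, and then also $Q_0=Q_1=0$.

Since $\operatorname{rank}B\ge2$, the entries of $By$ are linear forms with no common factor. Thus an identity $By\wedge Wy=0$ forces the matrix $W$ to be a constant multiple of $B$. It follows that $\dot B=cB$, that the $\dot\mu_j$ are all equal, and that the $\dot\sigma_j$ are all equal. Equation (16) becomes

$$c+i\omega\dot\mu_1+\chi\dot\sigma_1+\dot\varphi/\varphi=0 .$$

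Its terms of orders zero, one, and two give $c=\dot\mu_1=\dot\sigma_1=0$. ∎

### Implications of Proposition 3

1) The numbers $z_n$ computed from $\hat\vartheta_t$ and $\hat M(t)$ converge almost surely to the moments of $Z$. By A5), these determine the unknown family.

2) Suppose that $\operatorname{rank}A=m$ and that every label occurs. Let the feature vector satisfy A3), with one coordinate satisfying A1), A2), and A5). Under the conditions of [1], the recursive estimate for label $k$ of any parameter $\phi$ having an unbiased statistic converges to $\sum_j\epsilon_{kj}\phi_j$, where $\epsilon_{kj}=\beta_{kj}/\sum_l\beta_{kl}$.

Proposition 3 supplies a strongly consistent estimate of $((\epsilon_{kj}))$. The Moore–Penrose inverse is continuous at a matrix of full column rank. Applying the estimated inverse to the biased estimates therefore gives estimates that converge almost surely to the true $\phi_j$, up to numbering. The correction proposed in [1] can thus be carried out from the mislabeled samples alone.

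## VI. DISCUSSION

For a smooth location-scale family and under A3) and A4), the bias found in [1] can be removed without correctly labeled samples, regions of purity, or knowledge of the family. The reason is that mixing smooth classes destroys their common shape, and with at most $m$ classes the shape can be restored in only one way. Example 1 shows how this fails for self-similar distributions, which may have any finite degree of smoothness.

Some limitations should be noted. Labeling errors that depend on the features within a class are excluded by A3). Classes related by unknown rotations or reflections are not treated in general. The constants in Proposition 3 depend on the true system, and the best exponent on the exceptional set has not been determined. Finally, although (11) is recursive, the minimization in (13) is not convex, and no bound on its computational cost is claimed.
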